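# A Central Limit Theorem Under $\mathcal C$-mixing Conditions Without Stationarity or Ergodicity, and Its Applications to Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal C$-mixing condition controls the conditional law of one observation given distant ones. It says nothing about pairs of neighbours, so variance estimators need not converge and normalized sums need not be asymptotically normal. We show that Gaussian inference is valid nevertheless, for arbitrary finite samples from a field on $\mathbb Z^d$ with coefficient $O(r^{-\gamma})$. First, for the zero semi-norm, a common marginal and $\gamma>d$, we bound the expected supremum of the empirical process of any function class by the corresponding iid suprema, with no entropy condition. Second, for any semi-norm and $\gamma>d/2$, we prove that a normalized sum is approximately exchangeable with its Gaussian multiplier copies, in dimension up to $\exp(N^c)$. Finally, in the setting of the first result, this central limit theorem holds uniformly over every Donsker class. Neither exponent can be lowered, and the central limit theorem fails under one-sided $\mathcal C$-mixing. The applications are studentization, simultaneous confidence bands and optimal uniform rates for kernel smoothers.

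## 1 Introduction

### 1.1 Literature Review

Maume-Deschamps (2006) introduced $\mathcal C$-mixing, and Bernstein-type inequalities were proved by Hang and Steinwart (2017) and Blanchard and Zadorozhnyi (2019). Yuan (n.d.) extended the definition to non-stationary random fields. That paper announces a central limit theorem but does not state one. It also points to the lack of empirical process inequalities, and asks for a coupling lemma that would give optimal uniform rates under algebraic decay.

Most central limit theorems for fields, such as Bolthausen (1982), assume that several sites are jointly almost independent of distant ones. The closest precedents for our theorem avoid this in two ways. Dedecker (1998) uses a summable single-site coefficient, but needs stationarity and the ergodic theorem. Comets and Janžura (1998) drop stationarity by studentizing, but need each summand to be exactly conditionally centered; Deb (2025) extends their result to dense interactions. All three concern a fixed number of functions. Blanchard, Carpentier and Zadorozhnyi (2023) found the exponent $d/2$ for moment inequalities.

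The high-dimensional bootstrap of Chernozhukov, Chetverikov and Kato (2013) has been extended to dependent data under joint mixing or physical dependence, see Chang, Chen and Wu (2024). Under physical dependence, Cai, Lu and Zhang (2026) obtain the optimal Berry–Esseen rate for a studentized scalar sum. In these settings the variance estimator concentrates around a deterministic value.

For empirical processes, Nobel and Dembo (1993) transferred uniform laws of large numbers from iid to $\beta$-mixing data. Maximal inequalities and uniform central limit theorems have relied on entropy conditions and joint mixing, see Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024).

### 1.2 Challenges and Contributions

There are two obstacles. The first is that the variance has no law of large numbers, so there is no deterministic Gaussian law to approximate. We compare the sum directly with a Gaussian vector whose covariance is computed from the same data. This works because $\mathcal C$-mixing of a field allows conditioning on all sides of a site (Theorem 2).

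The second is that blocks of observations cannot be coupled with independent blocks, since the field need not be $\alpha$-mixing. We split the sample into random groups whose factorial moments are dominated by those of Poisson samples. The selector theorem of Park and Pham (2024) and Talagrand's decomposition theorem then take the place of a coupling lemma (Theorem 1).

Together these give our main result, Theorem 3. Section 2 states the conditions, Section 3 the inequalities and Section 4 the limit theorems. Section 5 contains the applications. All proofs are in the Supplementary.

## 2 $\mathcal C$-mixing

Let $\Lambda\subset\mathbb Z^d$ be any finite set, $N=|\Lambda|$, and let $Z=(Z_i)_{i\in\Lambda}$ take values in a measurable space. Write $\sigma(U)=\sigma(Z_j:j\in U)$ and $\rho(U,i)=\min_{j\in U}\|i-j\|_\infty$. Given a semi-norm, put $\|g\|_{\mathcal C}=\|g\|_\infty+\|g\|$.

**Definition 1** The field is algebraic $\mathcal C$-mixing of order $(b,\gamma)$ if, for all $U\subset\Lambda$, $i\in\Lambda\setminus U$ and $g$,
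$$|E[g(Z_i)\mid\sigma(U)]-Eg(Z_i)|\le b\,\rho(U,i)^{-\gamma}\|g\|_{\mathcal C}\quad\text{a.s.}\tag{1}$$

By duality this is Yuan's definition. For $d=1$, Hang and Steinwart require (1) only for $U$ in the past of $i$, or only for $U$ in its future. We call their condition *one-sided*.

We use two assumptions. Throughout, $|\cdot|$ is the maximum norm.

**Assumption 1** Each $X_i$ is a centered $\mathbb R^p$-valued function of $Z_i$. For some $A$ and some $\gamma>d/2$, we have $|X_i|\le A$ and $|E[X_i\mid\sigma(U)]|\le A\rho(U,i)^{-\gamma}$ whenever $i\notin U$.

For $\gamma>d/2$ this follows from (1), with any semi-norm, if $X_i=h_i(Z_i)-Eh_i(Z_i)$ and the coordinates of the $h_i$ have bounded $\mathcal C$-norms.

**Assumption 2** All $Z_i$ have law $P$, and (1) holds with the zero semi-norm and $\gamma>d$.

**Example 1** Condition (1) is preserved by mixtures of fields with the same marginals. Let $s,\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs and $(Z_{2t-1},Z_{2t})=(\varepsilon_t,s\varepsilon_t)$. The coefficient vanishes from distance 2 on. Yet the sequence is not $\alpha$-mixing, and $N^{-1/2}\sum Z_i$ converges in law to $\frac12\delta_0+\frac12N(0,2)$.

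**Example 2** Let $Z$ satisfy (1) with any semi-norm. Suppose we observe $Y_i\sim Q(Z_i,\cdot)$, independently given $Z$, where $\|Qg\|_{\mathcal C}\le B\|g\|_\infty$ for all bounded $g$. Additive Gaussian noise has this property for the Lipschitz semi-norm. Conditioning on $(Z_j,Y_j)_{j\in U}$ shows that $Y$ satisfies (1) with the zero semi-norm and constant $bB$. The same holds for the one-sided condition, which covers $\mathcal C$-mixing dynamical systems observed with noise.

## 3 Variance and Maximal Inequalities

Put $L=\log(3p)$.

**Proposition 1** Under Assumption 1, for all real $a_i$,
$$E\Big|\sum_{i\in\Lambda}a_iX_i\Big|^2\le C(A,\gamma,d)\,L^2\sum_{i\in\Lambda}a_i^2 .$$

Now let $\mathcal F\subset L^1(P)$ be countable and let $\xi_1,\xi_2,\dots$ be iid with law $P$. For $0<\alpha\le1$ define
$$\kappa_m(\mathcal F)=E\sup_{f\in\mathcal F}\Big|\sum_{i\le m}(f(\xi_i)-Pf)\Big|,\qquad K_N(\mathcal F)=\max_{1\le m\le N}\Big(\frac Nm\Big)^{\alpha}\kappa_m(\mathcal F).$$

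**Theorem 1** Under Assumption 2,
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\in\Lambda}(f(Z_i)-Pf)\Big|\le C(b,\gamma,d,\alpha)\,K_N(\mathcal F).\tag{2}$$
For $d=1$ the one-sided condition is enough.

Thus an iid bound $\kappa_m\le Km^\alpha$ for $m\le N$, however it was obtained, gives the bound $CKN^\alpha$ for the dependent sample. The right side has the shape of the multiplier inequality of Han and Wellner (2019).

## 4 Central Limit Theorem Under $\mathcal C$-Mixing Conditions

Fix an integer bandwidth $\ell\ge1$ with $\ell^d\le N$, and put
$$\omega(j)=\prod_{r=1}^d(1-|j_r|/\ell)_+,\qquad \tau=\ell^{-1}+(\ell^d/N)^{1/2}.$$
Let $W^0,W^1,\dots$ be independent centered Gaussian fields with covariance $\omega(i-j)$, independent of $Z$. These are the multipliers of Shao's (2010) dependent wild bootstrap. Define
$$G=\frac1{\sqrt N}\sum_iX_i,\qquad G^a=\frac1{\sqrt N}\sum_iW_i^aX_i,\qquad \hat G^a=\frac1{\sqrt N}\sum_iW_i^a(X_i-\bar X),$$
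where a bar denotes the average over $\Lambda$. Given the data, the $G^a$ are iid centered Gaussian with covariance
$$\Gamma_N=N^{-1}\sum_{i,j}\omega(i-j)X_iX_j^\top.$$
If $X_i=h(Z_i)-\mu$ with an unknown common mean $\mu$, then $\hat G^a$ can be computed from the data. We note that
$$\hat G^a=G^a-\bar W^aG,\qquad E(\bar W^a)^2\le\ell^d/N.\tag{3}$$

**Theorem 2** Let Assumption 1 hold. Let $\Psi:(\mathbb R^p)^{k+1}\to\mathbb R$ be of class $C^3$, with second and third derivatives bounded by $M$ as multilinear forms for the maximum norm. Then
$$|E\Psi(G,G^1,\dots,G^k)-E\Psi(G^0,G^1,\dots,G^k)|\le C(A,\gamma,d,k)\,ML^2\tau^{\chi},\tag{4}$$
where $\chi=(2\gamma-d)/(2\gamma+d+2)$.

For a function class we take $X_i=(f(Z_i)-Pf)_{f\in\mathcal F}$, so that $G$ is the empirical process.

**Theorem 3** Let $\mathcal F$ be a countable class that is Donsker for iid sampling from $P$. Take any sequence of fields satisfying Assumption 2 with the same $(b,\gamma,P)$, with index sets and bandwidths such that $\tau\to0$. Then $G$ is asymptotically tight in $\ell^\infty(\mathcal F)$. Moreover, for every $k$ and every bounded Lipschitz function $\Psi$ on $\ell^\infty(\mathcal F)^{k+1}$,
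$$E^*\Psi(G,\hat G^1,\dots,\hat G^k)-E^*\Psi(\hat G^0,\hat G^1,\dots,\hat G^k)\to0 .$$

Here $E^*$ is outer expectation. Neither expectation need converge. The theorem says that the empirical process cannot be distinguished asymptotically from one more bootstrap copy. Stating bootstrap validity jointly with several copies follows Bücher and Kojadinovic (2019); for bootstrap laws with random limits, see Cavaliere and Georgiev (2020).

The following examples, all with the zero semi-norm, show that the hypotheses are needed.

**Proposition 2**

(i) There are samples of fair signs that are one-sided $\mathcal C$-mixing, with coefficient zero from distance 2 on, for which $\mathbb P(G>0)\to5/8$.

(ii) There are fields of fair signs satisfying (1) with $b=1$ and $\gamma=d/2$ for which $\mathbb P(G>0)$ has a limit different from $1/2$.

(iii) For each $0<\gamma<d$ there are a field satisfying (1), with a common marginal $P$, and a function $f\in L^2(P)$ such that $G(f)$ is not tight.

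In (i) and (ii), no positive statistic $\hat\sigma$ can make $G/\hat\sigma$ asymptotically standard normal.

## 5 Applications

### 5.1 Variance Estimation

Let $\hat\Gamma_N$ be $\Gamma_N$ with $X_i-\bar X$ in place of $X_i$. This is the usual Bartlett estimator.

**Corollary 1** Let $p$ be fixed and $\tau\to0$. Suppose that Assumption 1 holds with fixed constants, or that Assumption 2 holds with fixed $(b,\gamma,P)$ and $X_i=h(Z_i)-Ph$, where $P|h|^2<\infty$. Then $(G,\hat\Gamma_N)$ is tight. Each of its limit laws is that of a pair $(\Gamma^{1/2}g,\Gamma)$, where $g$ is standard normal and independent of the random matrix $\Gamma$. In particular, if $\hat\Gamma_N^{-1}=O_P(1)$, then
$$\hat\Gamma_N^{-1/2}G\Rightarrow N(0,I_p).$$

### 5.2 Simultaneous Confidence Bands

Fix $1\le r\le k$, and let $\hat T_{(r)}$ be the $r$-th smallest of $|\hat G^1|,\dots,|\hat G^k|$.

**Corollary 2** Under Assumption 1, for $0<\epsilon\le1$ and $\Delta=C(A,\gamma,d,k)\epsilon^{-3}L^4\tau^\chi$,
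$$\mathbb P(|G|\le\hat T_{(r)}+\epsilon)\ge\frac r{k+1}-\Delta,\qquad \mathbb P(|G|<\hat T_{(r)}-\epsilon)\le\frac r{k+1}+\Delta .$$
In the setting of Theorem 3, the same holds for the supremum over $\mathcal F$, with $\Delta=o(1)$ for each fixed $\epsilon$.

With $\ell\asymp N^{1/(d+2)}$, the first statement allows $p=\exp(N^c)$ and $\epsilon=N^{-c}$ for a small $c>0$.

### 5.3 Kernel Smoothing

Let $Z_i=(V_i,Y_i)$, where $V_i\in\mathbb R^D$ has a bounded density and $E[Y_i^2\mid V_i]$ is bounded. Let $K$ be a Lipschitz kernel with compact support and let $\mathcal X\subset\mathbb R^D$ be bounded. For a smoothness $s>0$, take $a=(\log N/N)^{1/(2s+D)}$.

**Corollary 3** Under the hypotheses of Theorem 1, if $E|Y_i|^\varrho<\infty$ for some $\varrho>2+D/s$, then
$$E\sup_{x\in\mathcal X}\Big|\frac1{Na^D}\sum_{i}\Big\{K\Big(\frac{V_i-x}a\Big)Y_i-EK\Big(\frac{V_i-x}a\Big)Y_i\Big\}\Big|=O\Big(\Big(\frac{\log N}N\Big)^{\frac s{2s+D}}\Big).$$

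This is the optimal iid rate. For the zero semi-norm, it answers Yuan's question about algebraic decay.

## 6 Comments and Conclusions

Two-sided single-site mixing is enough for studentization and the multiplier bootstrap, although it gives neither a Gaussian limit nor a convergent variance estimator. Proposition 2(i) shows that the one-sided and two-sided conditions differ in this respect. Theorems 2 and 3 do not apply to deterministic dynamical systems, which satisfy only the one-sided condition.

We have not optimized the exponent $\chi$. We also do not decide the case $\gamma=d$ of Theorems 1 and 3.

## References

Bednorz, W., & Martynek, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.*, 50.

Blanchard, G., Carpentier, A., & Zadorozhnyi, O. (2023). Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.

Blanchard, G., & Zadorozhnyi, O. (2019). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli*, 25.

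Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.*, 10.

Bücher, A., & Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.*, 32.

Cai, Z.-J., Lu, C., & Zhang, Z.-S. (2026). Sharp Berry–Esseen bounds for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.

Cavaliere, G., & Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica*, 88.

Chang, J., Chen, X., & Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli*, 30.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42.

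Comets, F., & Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.*, 35.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Deb, N., & Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields*, 110.

Doukhan, P., Massart, P., & Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 31.

Han, Q., & Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.*, 47.

Hang, H., & Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.*, 45.

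Lê, K. (2022). Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation. arXiv:2210.15736.

Maume-Deschamps, V. (2006). Exponential inequalities and functional estimations for weak dependent data. *Stoch. Dyn.*, 6.

Merlevède, F., Peligrad, M., & Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*.

Nobel, A., & Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.*, 17.

Park, J., & Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 199.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.*, 105.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes* (2nd ed.). Springer.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

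Yuan, Z. (n.d.). Some notes of inequalities under $C$-mixing conditions and their applications to variance estimation. Preprint, University of Hamburg.

## Supplementary

The constants $C,c>0$ depend only on the parameters in the relevant statement and may change from line to line.

### Proof of Proposition 1

**Step 1** (Deleting annuli) We use a dyadic form of the telescoping in Dedecker (1998). Fix $i$, and put
$$A_0=\{i\},\qquad A_s=\{j\in\Lambda:2^{s-1}\le\|j-i\|_\infty<2^s\}\ \ (s\ge1),\qquad O_s=\bigcup_{t\ge s}A_t.$$
Let $\mathcal W$ be a $\sigma$-field independent of $Z$. For each $U\subset\Lambda$, let $F(U)$ be an integrable random linear form on $\mathbb R^p$, measurable for $\sigma(U)\vee\mathcal W$. Then $EF(\emptyset)X_i=0$, and $F(O_s)-F(O_{s+1})$ is measurable for $\sigma(O_s)\vee\mathcal W$. With $\|\cdot\|$ the dual norm, Assumption 1 gives
$$|EF(O_m)X_i|\le C\sum_{s\ge m}2^{-s\gamma}E\|F(O_s)-F(O_{s+1})\|.\tag{5}$$

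**Step 2** Let $q=\max(2,\log p)$ and $Q(x)=|x|_q^2$, so that $|x|\le|x|_q\le e|x|$. We have $\nabla Q(x)x=2Q(x)$. The standard smoothness of the $q$-norm gives $\|\nabla Q(x)-\nabla Q(y)\|\le Cq|x-y|_q$.

Let $v^2$ be the maximum of $EQ(\sum a_jX_j)$ over $\sum a_j^2=1$, and let $a$ attain it. Apply (5) with $m=0$ and $F(U)=\nabla Q(\sum_{j\in U}a_jX_j)$, and then the Cauchy–Schwarz inequality in $i$:
$$2v^2\le Cqv\sum_s2^{-s\gamma}\sum_i|a_i|\Big(\sum_{j\in A_s(i)}a_j^2\Big)^{1/2}\le Cqv\sum_s2^{-s(\gamma-d/2)} .$$
Hence $v\le CL$. ∎

### Proof of Theorem 2

**Step 1** (Interpolation) We use the Slepian–Stein interpolation, as in Chernozhukov et al. (2013), with the data present at both ends. Assume $M=1$. For $0\le u\le\pi/2$ put
$$Y(U)=N^{-1/2}\sum_{j\in U}\big((\cos u+W_j^0\sin u)X_j,\ W_j^1X_j,\ \dots,\ W_j^kX_j\big),\qquad R_i(U)=\sum_{j\in U}\omega(i-j)X_j .$$
Write $Y=Y(\Lambda)$ and $R_i=R_i(\Lambda)$. Proposition 1, applied conditionally on the multipliers, gives
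$$E|Y(U)|^2\le CL^2|U|/N,\qquad E|R_i(U)|^2\le CL^2\ell^d.\tag{6}$$
Let $\partial_a$ denote differentiation in block $a$, for $0\le a\le k$. Gaussian integration by parts in $W^0$ gives
$$\frac d{du}E\Psi(Y)=\frac{\sin u}N\sum_i\Big\{\cos u\,E\partial_0^2\Psi(Y)[X_i,R_i]-\sqrt N\,E\partial_0\Psi(Y)X_i\Big\}.\tag{7}$$

Fix $i$ and an integer $m\ge0$. Let $\eta=\gamma-d/2$ and $D=\Lambda\setminus O_m$, so that $|D|\le C2^{md}$. Put
$$T=E\partial_0^2\Psi(Y)\Big[X_i,\sum_{j\in D}X_j\Big].$$
We show that both terms in the braces are close to $T\cos u$.

**Step 2** (The first term) Since $1-\omega(j)\le d\|j\|_\infty/\ell$, the contribution of $R_i(D)$ to the expectation is $T+O(2^{m(d+1)}/\ell)$.

For $R_i(O_m)$, apply (5), starting from $s=0$, to
$$F(U)=\partial_0^2\Psi(Y(U))[\,\cdot\,,R_i(U\cap O_m)].$$
Its increments satisfy
$$\|F(O_s)-F(O_{s+1})\|\le|Y(A_s)|\,|R_i(O_s\cap O_m)|+|R_i(A_s\cap O_m)|.$$
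By (6) and Proposition 1, the right side has mean at most $C2^{sd/2}(L^2\tau+L1_{s\ge m})$. So this contribution is $O(L^2\tau+L2^{-m\eta})$.

**Step 3** (The second term) By (5) and (6),
$$\sqrt N\,|E\partial_0\Psi(Y(O_m))X_i|\le CL2^{-m\eta}.$$
Put $c_0=\sin u$ and $c_a=1$ for $a\ge1$. Taylor's formula at $Y$ and (6) give
$$\sqrt N\,E\big[\partial_0\Psi(Y)-\partial_0\Psi(Y(O_m))\big]X_i=T\cos u+\sum_{a=0}^k\sum_{j\in D}c_aE\,W_j^a\partial_a\partial_0\Psi(Y)[X_j,X_i]+O\Big(\frac{L^22^{md}}{\sqrt N}\Big).$$
Another Gaussian integration by parts shows that
$$E\,W_j^a\partial_a\partial_0\Psi(Y)[X_j,X_i]=c_aN^{-1/2}E\,\partial_a^2\partial_0\Psi(Y)[R_j,X_j,X_i]=O(L\tau).$$

Since $N^{-1/2}\le\tau$, the derivative (7) is bounded in absolute value by $CL^2(2^{-m\eta}+2^{m(d+1)}\tau)$. Choose $2^m\asymp\tau^{-1/(\eta+d+1)}$, which is possible because $\tau\le2$. Integrating in $u$ gives (4). ∎

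### Proof of Theorem 1

We use three published results. For $a=1,2$, define
$$\gamma_a(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/a}\operatorname{diam}\mathcal A_k(t).$$
The infimum is over refining sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. For a class $\mathcal U$ write $c_m(\mathcal U)=E\sup_{u\in\mathcal U}\sum_{i\le m}|u(\xi_i)|$. The constants in the three results are universal.

**Fact 1** (Talagrand, 2021, Theorem 6.8.3; see also Bednorz and Martynek, 2022) Let $\mathcal F\subset L^2(P)$ be a finite class of centered functions and let $m\ge1$. Then $\mathcal F\subset\mathcal F'+\mathcal F''$ with $0\in\mathcal F'$ and
$$\sqrt m\,\gamma_2(\mathcal F',L^2)+\gamma_1(\mathcal F',L^\infty)+c_m(\mathcal F'')\le C\kappa_m(\mathcal F).$$

**Fact 2** (Talagrand, 2021, Theorem 4.5.13) Suppose a centered process on $T$ satisfies
$$\mathbb P(|S_s-S_t|\ge x)\le2\exp\big(-\min\{x^2/d_2(s,t)^2,\ x/d_1(s,t)\}\big)$$
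for all $x>0$. Then $E\sup_{s,t}|S_s-S_t|\le C(\gamma_2(T,d_2)+\gamma_1(T,d_1))$.

**Fact 3** (Park and Pham, 2024, Theorem 1.2) Let $\mathcal U$ be a class of non-negative functions on a finite set $\mathsf X$. Let $\mathsf X_\pi$ contain each point independently with probability $\pi\in(0,1)$. Suppose $E_*=E\sup_u\sum_{x\in\mathsf X_\pi}u(x)$ is positive and finite. Then there is a family $\mathcal S$ of subsets with $\sum_{S\in\mathcal S}\pi^{|S|}\le1/2$ such that every set $R$ with $\sup_u\sum_{x\in R}u(x)\ge C_0E_*$ contains a member of $\mathcal S$.

**Step 1** (Reduction to a dyadic sequence) By monotone convergence and $L^1$ approximation, we may assume that $\mathcal F$ is finite and consists of centered simple functions. We may then assume that the state space is finite and that all states have positive mass.

We use Cantor-type gaps, as in Merlevède, Peligrad and Rio (2009) and Blanchard et al. (2023). Choose $\beta<1$ with $\gamma'=\gamma\beta/d>1$. Choose $j_0$ with $\sum_{j\ge j_0}2d\,2^{(\beta-1)j}\le1/2$, and $j_1\ge j_0$ with $2^{\beta j_1}>\operatorname{diam}\Lambda$.

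Call a point *interior* if, for all $j_0\le j\le j_1$, it is at distance more than $2^{\beta j}$ from the complement of its dyadic cube of side $2^j$. Averaging over shifts of the grid, we find a shift for which at least half of $\Lambda$ is interior. These points lie in one cube of side $2^{j_1}$. List them so that the points of each dyadic cube are consecutive.

If two points are $k$ places apart and their smallest common cube has side $2^{j+1}$, then $k<2^{(j+1)d}$. Their distance is therefore at least $ck^{\beta/d}$. So the list is one-sided mixing with coefficient $Ck^{-\gamma'}$. Under the one-sided condition with $d=1$, we start from this point, reversing time if necessary.

Fix $0<\epsilon<\gamma'-1$, and put
$$\delta_j=2^{-\epsilon(j+1)},\qquad g_j=\lceil C'2^{(j+1)(1+\epsilon)/\gamma'}\rceil$$
with $C'$ large. Keep the terms in places $\sum_{j\ge0}g_j\lfloor t/2^j\rfloor$, for $t=0,1,\dots$. Since $\sum g_j2^{-j}<\infty$, we obtain $n=2^H\ge cN$ observations, which we rename $Z_0,\dots,Z_{n-1}$.

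For a dyadic interval $B\subset\{0,\dots,n-1\}$, let $\mathcal G_B=\sigma(Z_s:s<\min B)$. An interval of length $2^j$ is separated from all earlier terms by a gap of at least $g_j$. Hence, for a suitable $C'$,
$$|\mathbb P(Z_t\in S\mid\mathcal G_B)-P(S)|\le2^{-j-1}\delta_j\quad\text{for all sets }S,\text{ whenever }t\in B,\ |B|=2^j.\tag{8}$$

It suffices to prove (2) for sequences satisfying (8). Indeed, we can remove such a sequence from $\Lambda$ and repeat. The $r$-th sequence has length $n_r\le(1-c)^{r-1}N$, and $K_{n_r}\le(n_r/N)^\alpha K_N$, so the bounds sum to at most $CK_N$.

From now on, $B_j(t)$ is the dyadic interval of length $2^j$ containing $t$, and $S_B(f)=\sum_{t\in B}f(Z_t)$.

**Step 2** (One function)

**Lemma 1** Let $Pf=0$, $Pf^2\le\sigma^2$ and $|f|\le a$. If $B$ is dyadic of length $2^k$, then
$$E\Big[\exp\frac{|S_B(f)|}{C(\sigma2^{k/2}+a)}\,\Big|\,\mathcal G_B\Big]\le2.\tag{9}$$
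Moreover, $\mathbb P\big(|\sum_{t<n}f(Z_t)|>C(\sigma\sqrt{nx}+ax)\big)\le e^{-x}$ for $x\ge1$.

*Proof.* For $t\in B$ put $M_{-1}(t)=f(Z_t)$, and $M_j(t)=E[f(Z_t)\mid\mathcal G_{B_j(t)}]$ for $0\le j\le k$. For any probability measure $\nu$, the Cauchy–Schwarz inequality gives $(\nu f-Pf)^2\le\|\nu-P\|_1(\nu f^2+Pf^2)$. With $v=2\sigma^2+a^22^{-k}$, (8) therefore yields
$$E[M_j(t)^2\mid\mathcal G_B]\le2^{-j}\delta_jv,\qquad -1\le j\le k.$$
Write $f(Z_t)=M_k(t)+\sum_{j=0}^k(M_{j-1}(t)-M_j(t))$. For fixed $j$, the sums of $M_{j-1}-M_j$ over the dyadic subintervals of length $2^j$ are martingale differences. Their total has conditional second moment at most $2^{k+1}\delta_{j-1}v$. Since $\sum_j\sqrt{\delta_j}<\infty$,
$$E[|S_B(f)|\mid\mathcal G_B]\le C(\sigma2^{k/2}+a\sqrt{\delta_k}),$$
where we have used the sharper value $v=2\sigma^2+a^22^{-k}\delta_k$, which (8) also allows.

A final segment of $B$ is a union of dyadic intervals of distinct lengths. Its absolute sum therefore has conditional mean at most $a'=C(\sigma2^{k/2}+a)\ge a$, given the observations before it. The same bound holds after stopping times.

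We now use the John–Nirenberg argument (see Lê, 2022). The absolute sum between two stopping times has conditional mean at most $2a'$. Stop each time the partial sum has moved by more than $4a'$. Each further stop occurs with conditional probability at most $1/2$, and each move is at most $5a'$. Hence $\mathbb P(|S_B(f)|>5a'r\mid\mathcal G_B)\le2^{-r}$ for integers $r\ge1$, which gives (9).

For $1\le x\le n$, choose $2^k\in(n/2x,n/x]$. Multiply (9) over the fewer than $2x$ intervals of this length and apply Markov's inequality. For $x>n$ the tail bound is trivial. ∎

**Step 3** (Splitting the sample) Let $B$ be dyadic of length $2^{j+1}$, with left half $B^-$ and right half $B^+$. Call $B$ *bad* if, for some $t\in B^+$, the value $Z_t$ lies in
$$S_{B,t}=\{e:\mathbb P(Z_t=e\mid\mathcal G_{B^+})>2P(e)\}.$$
If $y=\mathbb P(Z_t\in S_{B,t}\mid\mathcal G_{B^+})$, then (8) gives $y\le y/2+2^{-j-1}\delta_j$. Summing over $t\in B^+$,
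$$\mathbb P(B\text{ is bad}\mid\mathcal G_{B^+})\le\delta_j.\tag{10}$$

Let $J(t)$ be the set of $0\le j<H$ such that $B_{j+1}(t)$ is bad and $t$ lies in its left half. Put
$$I_J=\{t:J(t)=J\},\qquad\delta_J=\prod_{j\in J}\delta_j,\qquad w_t=\delta_{J(t)}^{-1/2}.$$
The right halves involved in $J(t)$ are disjoint and lie after $t$. Successive conditioning in (10) gives
$$\mathbb P(J\subset J(t)\mid Z_0,\dots,Z_t)\le\delta_J,\qquad E[w_t\mid Z_0,\dots,Z_t]\le\prod_{j\ge0}(1+\sqrt{\delta_j})\le C.\tag{11}$$

**Step 4** (Comparing one group with an iid sample) For a random set $I$ of indices, let $\nu_r(e_1,\dots,e_r)$ be the expected number of tuples of distinct $t_1,\dots,t_r\in I$ with $Z_{t_i}=e_i$ for all $i$. In this step and the next, $\mathcal U$ is a finite class of non-negative functions.

**Lemma 2** Suppose that $\nu_r\le\mu^rP^{\otimes r}$ for all $r$, that $\nu_1\le\theta\mu P$, and that $\mathbb P(I\ne\emptyset)\le\theta^2$. Then, for all $m\ge1$,
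$$E\sup_{u\in\mathcal U}\sum_{t\in I}u(Z_t)\le C\theta(1+\mu/m)\,c_m(\mathcal U).$$

*Proof.* Take an integer $M>\mu$. Let $\mathsf X$ consist of $\lceil MP(e)\rceil$ copies of each state $e$. Replace each $Z_t$, $t\in I$, by an independent uniformly chosen copy, and let $R$ be the resulting set. With $\pi=\mu/M$, we have
$$\mathbb P(S\subset R)\le\pi^{|S|},\qquad\mathbb P(x\in R)\le\theta\pi.$$

Take $E_*$ and $\mathcal S$ from Fact 3; the case $E_*=0$ is trivial. Call $x$ heavy if $u^*(x)=\sup_uu(x)>2E_*$. By Markov's inequality, $\mathsf X_\pi$ has no heavy point with probability at least $1/2$. Considering the events that it has exactly one, we get $E_*\ge\frac\pi2\sum_{x\text{ heavy}}u^*(x)$. So the heavy points of $R$ contribute at most $2\theta E_*$ in mean.

Let $T$ be the supremum of the sums over the other points of $R$. If $T\ge k(C_0+2)E_*$, greedy selection finds $k$ disjoint subsets of $R$, each with sum at least $C_0E_*$. Then $R$ contains $k$ disjoint members of $\mathcal S$, which has probability at most $2^{-k}$. Hence $ET^2\le CE_*^2$, and the Cauchy–Schwarz inequality gives $ET\le C\theta E_*$.

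Let $M\to\infty$. The probability that two indices choose the same copy tends to zero. Also $E_*$ tends to the expected supremum for an iid sample of Poisson size with mean $\mu$. Cutting that sample into groups of size $m$ bounds the limit by $(1+\mu/m)c_m(\mathcal U)$. ∎

**Lemma 3** If $m\ge n\delta_J^{1/8}$, then $E\sup_{u\in\mathcal U}\sum_{t\in I_J}u(Z_t)\le Cc_m(\mathcal U)$.

*Proof.* Fix $t_1<\dots<t_r$ such that, for every $j\in J$, each $t_i$ lies in the left half of $B_{j+1}(t_i)$. Only such tuples can lie in $I_J$. For a set $T$ of indices, let $n_j(T)$ be the number of dyadic intervals of length $2^{j+1}$ that meet $T$. We claim that
$$\mathbb P(t_i\in I_J\text{ and }Z_{t_i}=e_i\text{ for all }i)\le\prod_{i=1}^r2P(e_i)\prod_{j\in J}\delta_j^{\,n_j(\{t_1,\dots,t_r\})}.\tag{12}$$

Let $\mathcal N=\{B_{j+1}(t_i):j\in J,\ i\le r\}$. On the event in (12), all members of $\mathcal N$ are bad. Their right halves contain no $t_i$, and hence no member of $\mathcal N$. So these right halves and the singletons $\{t_i\}$ are pairwise disjoint intervals.

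For $i\ge2$, let $D_i$ be the smallest dyadic interval containing $t_{i-1}$ and $t_i$. Then $t_{i-1}\in D_i^-$ and $t_i\in D_i^+$. Since $J(t_{i-1})=J(t_i)$, the interval $D_i$ is not bad. Thus the event $\{Z_{t_i}=e_i\notin S_{D_i,t_i}\}$ occurs. Its conditional probability given $\mathcal G_{D_i^+}$ is at most $2P(e_i)$.

Every interval of our disjoint family that precedes $t_i$ ends before $D_i^+$. This is clear for singletons. If $B\in\mathcal N$ and $B^+$ precedes $t_i$, then $B$ contains a point $t_{i'}\le t_{i-1}$ but not $t_i$. Such a $B$ cannot reach $D_i^+$, since it would then contain $D_i$.

We can therefore condition successively from right to left. We use (10) for each right half, the bound $2P(e_i)$ for each $t_i$ with $i\ge2$, and the marginal law for $t_1$. This proves (12).

Next put
$$\Theta(T)=\sum_{j\in J}2^{j+1}n_j(T)\,\delta_{J\cap[0,j)},\qquad\Omega_J=\{\Theta(I_J)\le n\delta_J^{1/8}\}.$$
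If $j\in J$ and an interval $B$ of length $2^{j+1}$ meets $I_J$, then $J\cap[j,H)\subset J(\min B)$. By (11), $E\Theta(I_J)\le|J|n\delta_J$. Since $\delta_J\le2^{-\epsilon|J|}$,
$$\mathbb P(\Omega_J^c)\le|J|\delta_J^{7/8}\le C\delta_J^{3/4}.$$

On $\Omega_J$, only tuples $T$ with $\Theta(T)\le n\delta_J^{1/8}$ occur. We sum the last product in (12) over these tuples, now in arbitrary order, adding one point $t$ at a time to the set $T$ of earlier points. There are two cases.

* If no $B_{j+1}(t)$ with $j\in J$ meets $T$, the product is multiplied by $\delta_J$. There are at most $n$ such points $t$.
* Otherwise, let $j\in J$ be smallest with $B_{j+1}(t)\cap T\neq\emptyset$. The product is multiplied by $\delta_{J\cap[0,j)}$. There are at most $2^{j+1}n_j(T)$ such points $t$.

Each new point therefore multiplies the sum by at most $n\delta_J+\Theta(T)\le2n\delta_J^{1/8}$. So the set equal to $I_J$ on $\Omega_J$, and empty otherwise, satisfies Lemma 2 with $\mu=4n\delta_J^{1/8}$ and $\theta=1$.

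By (11) and (12), the set equal to $I_J$ on $\Omega_J^c$, and empty otherwise, satisfies Lemma 2 with $\mu=2n$ and $\theta=C\delta_J^{3/8}$. In both cases $\theta(1+\mu/m)\le C$. ∎

**Step 5** (Indices of large weight) For $0\le q\le H$, put $m_q=n2^{-q}$ and $V_q=\{t:w_t\ge16^q\}$.

**Lemma 4** If $0\in\mathcal U$, then
$$E\sup_{u\in\mathcal U}\sum_{t\in V_q}u(Z_t)\le C\Big(m_q\sup_{u\in\mathcal U}Pu+\gamma_1(\mathcal U,L^\infty)\Big).$$

*Proof.* Let $\bar w=n^{-1}\sum_tw_t$. Then $\bar w\ge1$, and $E\bar w\le C$ by (11). We first show that for $0\le v\le a$ there is a variable $\zeta$ with $Ee^\zeta\le1$ and
$$\sum_{t\in V_q}v(Z_t)\le C\bar w(a+m_qPv)+Ca\zeta_+.\tag{13}$$

Assume $a=1$. Let $k\le H$ be largest with $2^kPv\le1$, and consider the intervals $B$ of length $2^k$. Their number $n'$ is at most $1+2nPv$. Write $S_B=S_B(v)$. By (9), there is a constant $\lambda>0$ with $E[e^{3\lambda S_B}\mid\mathcal G_B]\le C$.

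Write $w_t=w_t'w_t''$, where $w_t'$ collects the factors with $j<k$. For $t\in B$, the factor $w_t'$ is determined by the observations up to the end of $B$, and $w_t''$ is constant on $B$. Call $B$ marked if $w_t''\ge4^q$ there. At most $4^{-q}\bar wn'$ intervals are marked. Define
$$R_B=\max\Big\{\sum_{t\in B}v(Z_t)1_{w_t'\ge4^q},\ (S_B-2^q)_+\Big\}\le S_B .$$
Then
$$\sum_{t\in V_q\cap B}v(Z_t)\le2^q1_{B\text{ marked}}+R_B.$$

By (11) and the bound $(S_B-2^q)_+\le4^{-q}S_B^3$, we have $E[R_B\mid\mathcal G_B]\le C4^{-q}$. Since $e^x-1\le xe^x$, the Cauchy–Schwarz inequality gives
$$E[e^{\lambda R_B}\mid\mathcal G_B]\le1+C_12^{-q}.$$
As $R_B$ is determined by the end of $B$, the variable $\zeta=\lambda\sum_BR_B-C_12^{-q}n'$ satisfies $Ee^\zeta\le1$. This proves (13).

Now take partitions of $\mathcal U$ that attain $\gamma_1$ within a factor 2. Let $u_k$ be the pointwise minimum of the cell $\mathcal A_k(u)$. Then $u_0=0$ and $u=\sum_{k\ge1}v_k$, where
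$$0\le v_k=u_k-u_{k-1}\le a_k=\operatorname{diam}\mathcal A_{k-1}(u).$$
At level $k$ there are at most $2^{2^k}$ pairs $(v_k,a_k)$. Apply (13) to each pair, and let $\zeta^*$ be the supremum of $2^{-k}\zeta_+$ over all levels and pairs. A union bound gives $E\zeta^*\le C$. Summing (13) over $k$,
$$\sum_{t\in V_q}u(Z_t)\le C\bar w\,m_qPu+C(\bar w+\zeta^*)\sum_{k\ge1}2^ka_k .$$
Take the supremum over $u$ and then the expectation. ∎

**Step 6** (Conclusion) For $q<H$, apply Fact 1 at sample size $m_q$, and write $f=f_q'+f_q''$ for each $f\in\mathcal F$. For $q=H$ take $f_H'=0$ and $f_H''=f$, which satisfies the same bounds because $m_H=1$. In particular, $m_qP|f_q''|\le C\kappa_{m_q}$.

By Lemma 1 and Fact 2,
$$E\sup_f\Big|\sum_{t<n}(f_0'(Z_t)-Pf_0')\Big|\le C\kappa_n.$$
Also $n|Pf_0'|=n|Pf_0''|\le C\kappa_n$. It remains to bound $E\sup_f\sum_t|f_0''(Z_t)|$.

Let $q(t)$ be the largest $q\le H$ with $t\in V_q$. It depends only on $J(t)$. Put $u_{f,q}=|f_q'-f_{q-1}'|=|f_q''-f_{q-1}''|$. Then
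$$|f_0''(Z_t)|\le|f_{q(t)}''(Z_t)|+\sum_{q=1}^H1_{t\in V_q}\,u_{f,q}(Z_t).\tag{14}$$

Consider the class $\{0\}\cup\{u_{f,q}:f\in\mathcal F\}$. Taking products of partitions shows that its $\gamma_1$ functional is at most $C(\kappa_{m_q}+\kappa_{m_{q-1}})$. The same bound holds for $m_qPu_{f,q}$. By Lemma 4, the last sum in (14) contributes at most
$$C\sum_{q=0}^H\kappa_{m_q}\le CK_n\sum_{q\ge0}2^{-\alpha q}\le CK_n.$$

For the first term in (14), take a group $I_J$ on which $q(t)=q<H$. Then $\delta_J^{1/8}\le2^{-q}<2\delta_J^{1/8}$. By Lemma 3 with $m=m_q$, this group contributes at most $C\kappa_{m_q}\le CK_n\delta_J^{\alpha/8}$. These bounds are summable, because
$$\sum_J\delta_J^{\alpha/8}\le\prod_{j\ge0}(1+\delta_j^{\alpha/8})<\infty.$$
Finally, by (11), the indices with $q(t)=H$ contribute at most $Cn16^{-H}\kappa_1\le CK_n$. ∎

### Proof of Theorem 3

**Step 1** (Multipliers) Write $W_i^a=\int_0^\infty(1_{W_i^a>s}-1_{W_i^a<-s})\,ds$. Conditionally on $W^a$, apply Theorem 1 to each level set. Using $K_{N'}\le(N'/N)^\alpha K_N$ for $N'\le N$ and Jensen's inequality, we obtain, for any countable class,
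$$E\sup_f|G^a(f)|\le CN^{-1/2}K_N\int_0^\infty\mathbb P(W_i^a>s)^\alpha\,ds\le CN^{-1/2}K_N.\tag{15}$$

**Step 2** (Finite-dimensional approximation) Assume $Pf=0$ on $\mathcal F$, and put $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_2\le\delta\}$. Since $\mathcal F$ is Donsker, it is totally bounded in $L^2(P)$, each $\kappa_m(\mathcal F)$ is finite, and
$$\lim_{\delta\to0}\limsup_{m\to\infty}m^{-1/2}\kappa_m(\mathcal F_\delta)=0$$
(van der Vaart and Wellner, 1996, Lemma 2.3.9 and Corollary 2.3.12). Take $\alpha=1/4$. Then
$$N^{-1/2}K_N(\mathcal F_\delta)=\max_{m\le N}(m/N)^{1/4}m^{-1/2}\kappa_m(\mathcal F_\delta)$$
has the same double limit. For a single function $g$, we have $N^{-1/2}K_N(\{g\})\le\|g\|_2$.

Given $\epsilon>0$, take a fine finite net of $\mathcal F$ and truncate its members. By (2) and (15), this gives a map $\pi$ from $\mathcal F$ to a finite set of bounded functions such that
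$$\limsup E\sup_f|G(f-\pi f)|\le\epsilon,$$
and likewise for each $G^a$. This proves asymptotic tightness. By (3), it also allows us to replace $\hat G^a$ by $G^a$.

The finitely many functions $\pi f$, once centered, satisfy Assumption 1. In finite dimension, a bounded Lipschitz function is a uniform limit of smooth functions with bounded derivatives. Apply Theorem 2 and let $\epsilon\to0$. ∎

### Proof of Proposition 2

(i) Let $N=4n$ and $(Z_{2t-1},Z_{2t})=(\varepsilon_t,s_t\varepsilon_t)$, where the $\varepsilon_t$ are independent fair signs. Put $s_t=-1$ if $t>n$ and $\varepsilon_1+\dots+\varepsilon_n>0$, and $s_t=1$ otherwise. Each $Z_i$ is a fair sign independent of $(Z_j)_{j\le i-2}$. For independent standard normal $g_1,g_2$,
$$\mathbb P(G>0)\to\mathbb P(g_1>0)+\mathbb P(g_1<0<g_1+g_2)=\tfrac12+\tfrac18.$$

(ii) Let $\Lambda$ be a cube. Let $\zeta$ equal $1/2$ with probability $2/3$ and $-1$ with probability $1/3$. Given $\zeta$, let the $Z_i$ be independent signs with mean $\zeta N^{-1/2}$. The coefficient in (1) is at most $N^{-1/2}\le\rho(U,i)^{-d/2}$. With $\Phi$ the standard normal distribution function,
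$$\mathbb P(G>0)\to\tfrac23\Phi(\tfrac12)+\tfrac13\Phi(-1)>0.51.$$

(iii) We construct independent layers $j\ge1$ on $\mathbb N^d$. In layer $j$, each dyadic cube of side $2^j$ receives an independent fair sign. Each site independently displays the sign of its cube with probability $2^{-j\gamma}$, and displays 0 otherwise. Let $Z_i$ be the sequence of values displayed at $i$.

If $\rho(U,i)=r$, the coordinates of $Z_i$ with $2^j\le r$ are independent of $\sigma(U)$. The other coordinates all vanish, except with conditional probability at most $Cr^{-\gamma}$. So (1) holds.

The function $f(z)=\sum_jj^{-1}2^{j\gamma/2}z_j$ lies in $L^2(P)$. On growing dyadic cubes, the contribution of layer $j$ to $G(f)$ is asymptotically normal, with variance at least $j^{-2}2^{j(d-\gamma)}$. These variances are unbounded, and the layers are independent and symmetric. Hence $\liminf\mathbb P(|G(f)|>x)\ge1/2$ for every $x$. ∎

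### Proof of Corollary 1

By Proposition 1, or by (2) and (15), $E|G|$ and $E|G^1|$ are bounded. Hence $(G,\Gamma_N)$ is tight, and (3) gives $\hat\Gamma_N-\Gamma_N\to0$ in probability.

Let $(G_\infty,\Gamma)$ be a limit in law along a subsequence. Let $g_0,g_1,\dots$ be iid standard normal vectors independent of it. By Theorem 2, or by Theorem 3 for a finite class, the sequences
$$(G_\infty,\Gamma^{1/2}g_1,\Gamma^{1/2}g_2,\dots)\quad\text{and}\quad(\Gamma^{1/2}g_0,\Gamma^{1/2}g_1,\Gamma^{1/2}g_2,\dots)$$
have the same law. The strong law of large numbers recovers $\Gamma$ from $(\Gamma^{1/2}g_a)_{a\ge1}$. So $(G_\infty,\Gamma)$ has the law of $(\Gamma^{1/2}g_0,\Gamma)$. If $\hat\Gamma_N^{-1}=O_P(1)$, then $\Gamma$ is almost surely invertible, and the continuous mapping theorem applies. ∎

### Proof of Corollary 2

For $x=(x^0,\dots,x^k)$, let $\varphi(x)$ be $|x^0|$ minus the $r$-th smallest of $|x^1|,\dots,|x^k|$. For an exchangeable vector,
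$$\mathbb P(\varphi>0)\le1-\frac r{k+1},\qquad\mathbb P(\varphi<0)\le\frac r{k+1}.$$

Replace each norm $|y|$ by $\beta^{-1}\log\sum_j(e^{\beta y_j}+e^{-\beta y_j})$, with $\beta=100L/\epsilon$. This changes it by at most $\epsilon/100$. The first three derivatives of the replacement are bounded by $1$, $2\beta$ and $6\beta^2$. Mollify the order statistic at scale $\epsilon/100$ and compose with a smooth step function. We obtain functions $\Psi_\pm$ with
$$1_{\pm\varphi>\epsilon/2}\le\Psi_\pm\le1_{\pm\varphi>0},\qquad M\le CL^2\epsilon^{-3}.$$
Apply Theorem 2 to $\Psi_\pm$. By (3) and Proposition 1,
$$\mathbb P\Big(\max_{1\le a\le k}|\hat G^a-G^a|>\epsilon/2\Big)\le CL\tau/\epsilon,$$
which is absorbed in $\Delta$. For the second statement, apply Theorem 3 to Lipschitz step functions of $\pm\varphi$. ∎

### Proof of Corollary 3

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a class has envelope $F$, that $\sup_fPf^2\le\sigma^2\le PF^2$, and that its uniform $L^2$ covering numbers at radius $\epsilon\|F\|_2$ are at most $(A/\epsilon)^v$, with $A\ge e$ and $v\ge1$. With $\lambda=v\log(A\|F\|_2/\sigma)$, that result states
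$$\kappa_m\le C\Big(\sigma\sqrt{m\lambda}+\lambda\big\|\max_{i\le m}F(\xi_i)\big\|_2\Big).$$

By continuity we may restrict $x$ to a countable set. For the functions $K((\cdot-x)/a)\,y$, we can take $F=C(1+|y|)$, $v=D$, $A=C/a$ and $\sigma^2=Ca^D$. Hence
$$\kappa_m\le C\big(\sqrt{ma^D\log N}+m^{1/\varrho}\log N\big).$$
Theorem 1 with $\alpha=1/\varrho$ gives the same bound, at $m=N$, for the dependent sample. The second term is negligible because $1/\varrho<s/(2s+D)$. Dividing by $Na^D$ completes the proof. ∎
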